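# A MapReduce Algorithm for Capacitated Facility Location and Total-Distance r-Gather

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two metric clustering problems with exact bounds on cluster sizes. In total-distance r-gather, every cluster needs at least r points, and the cost is the sum of the distances from points to their centers. In capacitated facility location, every center has its own opening cost and its own upper bound.

For every constant γ > 0, we give randomized $2^{O(1/\gamma)}$-approximation algorithms for both problems with polylogarithmic depth and $\tilde O(m+n^{1+\gamma})$ work, on graphs with n vertices and m edges. No size bound is violated. In MapReduce they take polylogarithmically many rounds with memory $n^\delta$ per server, for any constant δ > 0 and any number of clusters.

To our knowledge, neither problem had a constant approximation of polylogarithmic depth, even with arbitrary polynomial work. For Euclidean total-distance r-gather, the best factor with such small servers was O(r).

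## 1 Introduction

A data set can be anonymized by splitting it into groups of at least r records and publishing one center per group. Minimizing the largest radius of a group is the **r-gather** problem [2]. Aghamolaei, Ghodsi and Miri [3] studied it in MapReduce, assuming that all centers fit on one server. They asked whether this assumption can be removed, and whether costs such as that of k-median can be handled. We address the two questions together.

**Definition 1.1** *In **total-distance r-gather**, we partition a multiset of at least r points into clusters of size at least r and choose a center for each cluster. The objective is the sum of the distances from points to their centers.*

Svitkina [27] showed how to reduce such lower bounds to the following problem.

**Definition 1.2** *In **capacitated facility location (CFL)**, vertex v holds $a_v$ clients, and facility i has a location, an opening cost $f_i$ and a capacity $u_i$. We open each facility at most once and assign every client to an open facility, with at most $u_i$ clients at i. The objective is the total opening cost plus the total assignment distance.*

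Sequential constant approximations for CFL use local search [19, 23, 21, 8] or a strong linear program [5]. Parallel constant approximations are known without capacities [12, 14, 15], and with size bounds when the centers fit on one server [10]. For small servers, Epasto et al. [16] gave a constant approximation for the radius version of Euclidean r-gather; see also [11]. Their factor for total distance is O(r).

Table 1 lists our results. The main one is Theorem 10, a parallel algorithm for CFL.

Table 1: Summary of results. Here ε > 0 is any constant.

| Conditions | Rounds | App. | Refs |
|---|---|---|---|
| **Facility location:** | | | |
| no size bounds | polylog n | 3+ε | [12] |
| capacities | sequential | 5+ε | [8] |
| capacities | polylog n | O(1) | Thm. 10 |
| lower bound r | sequential | O(1) | [27, 4] |
| lower bound r | polylog n | O(1) | Cor. 12 |
| **Total-distance r-gather:** | | | |
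| Euclidean | $O(\log^{1+\epsilon} n)$ | O(r) | [16] |
| graphs or Euclidean | polylog n | O(1) | Thm. 11, Cor. 12 |
| Euclidean, at most k clusters | polylog n | O(1) | Cor. 12 |

Our starting point is the local search of Pál, Tardos and Wexler [23]. Its moves are hard to run in parallel, because they compete for capacity and may reassign long chains of clients. We give each move a radius with two properties. A constant fraction of its gain can be realized without conflict with distant moves, and shifting the move by its radius loses little gain. We then take a net of the promising moves. If the net is large, its moves can all be performed together. If it is small, we relax the opening costs to linear prices and round, losing only two facilities per net point.

## 2 Preliminaries

### 2.1 MapReduce

Each server has memory $n^\delta$ and exchanges at most that much data per round. A PRAM step can be simulated in O(1/δ) rounds [18]. It therefore suffices to bound depth, which gives the rounds, and work, which gives the total memory.

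The metric d is the distance in a connected undirected graph with m edges of positive length. A distance matrix is the case of a complete graph. The parameter n counts vertices, facilities and r-gather points. Input numbers are integers bounded by $n^{O(1)}$.

Fix a constant $\gamma\in(0,1]$. The notation $\tilde O$ hides powers of log n, and all guarantees hold with high probability in n. We first replace the graph by an O(1/γ)-spanner with $\tilde O(n^{1+\gamma})$ edges, using $\tilde O(m)$ work and polylogarithmic depth [9]. Let M ≥ n be the size of the instance at hand. A computation is **fast** if it has polylogarithmic depth and $\tilde O(M^{1+O(\gamma)})$ work.

### 2.2 Flows

The cost of a flow is the sum over edges of amount times length. Let $\|y\|$ be the least cost of a flow with net outflow vector y. We often use the following **dropping rule**. If a flow brings demands $a'\ge a$ to some sinks, then dropping paths gives a flow for a, with no larger cost or sink loads.

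We use three published tools, all of polylogarithmic depth. Here $\epsilon\ge1/\mathrm{polylog}\,n$.

- **(T1)** [24] With $\tilde O(m)$ work, one can find a flow with net outflow y and a 1-Lipschitz function φ such that the flow costs at most $(1+\epsilon)\,\phi\cdot y$. One can also find a spanning forest **Forest**(Z), rooted at a given set Z, whose weighted depths satisfy $\mathrm{dep}(v)\le2d(v,Z)$.
- **(T2)** [17] With $\tilde O(m^{1+\gamma})$ work, one can sample a tree with O(log n) levels whose distances dominate d and have expected stretch O(log n).
- **(T3)** [13] Suppose a flow has integral net outflows and its values are multiples of $2^{-O(\log n)}$. With $\tilde O(m)$ work, each value can be rounded up or down to an integer, preserving net outflows and not increasing a given linear cost.

The next lemma uses shortcutting, as in [1].

**Lemma 1** *An integral flow can be turned fast into an assignment of sources to sinks of no larger cost.*

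**Proof.** Hand each arc to one of its ends at random. Every vertex v pairs the incoming and outgoing amounts that it received, in order and as far as possible, using prefix sums. It replaces each pair u→v→w by u→w, and loops are deleted. Neither the cost nor the number of arcs grows.

With probability at least 1/4, v receives at least half of its inflow and half of its outflow. So $\sum_v\min(\mathrm{in}(v),\mathrm{out}(v))$ shrinks by a factor 7/8 in expectation. After O(log n) repetitions it is zero. □

### 2.3 Covers and Nets

A **scale** is one of the numbers 1, 2, 4, …, of which only O(log n) will matter. Let B(v,R) denote a closed ball, and let A be the least power of two above $6\cdot1600^{\lceil1/\gamma\rceil}$. The following is a variant of sparse covers [7].

**Lemma 2** *For each scale λ, we can compute fast a family of connected vertex sets, called regions, with these properties.*

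1. *Each region X has a hub z∈X, a radius R∈[λ, Aλ/6], and labels satisfying $d(z,w)\le \mathrm{dep}(w)\le\min(2d(z,w),3R)$ for w∈X. In particular, its diameter is at most Aλ.*
2. *Each vertex lies in $\tilde O(M^\gamma)$ regions.*
3. *Each vertex v has a **home** region X, with $d(v,z)\le R/200$ and $B(v,R)\subseteq X$.*

**Proof.** Take every $R=1600^j\lambda$ with $0\le j\le\lceil1/\gamma\rceil$, and every sampling rate $1/2,1/4,\dots$ down to 1/(4M). Repeat the following $O(M^\gamma\log n)$ times. Sample a vertex set Z, compute Forest(Z), and form a region from the vertices of depth at most 3R in each tree. This gives the first two properties.

For each v, some R satisfies $|B(v,8R)|\le M^\gamma|B(v,R/200)|$, since these ratios telescope. At a suitable rate, with probability $\Omega(M^{-\gamma})$, exactly one sampled vertex z lies in B(v,8R), and it lies in B(v,R/200). Then every w∈B(v,R) has depth at most 3R. Its root is within 4R of v, so the root is z. □

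The algorithms never need to recognize a home region. The regions give two fast subroutines.

**Net**(W,λ) is a maximal subset of W in which no two members share a region of scale λ. Luby's algorithm [20] finds it by taking minima of random priorities over regions. Its members are more than λ apart, and every element of W is within Aλ of a member.

**Neighbors**(N) takes at least two distinct vertices. For each s∈N, it finds the least scale λ at which s shares a region with another member ν(s), and sets $e_s=A\lambda$. Thus
$$d(s,\nu(s))\le e_s\le 2A\,d(s,N\setminus\{s\}).\tag{1}$$

## 3 Transport with Prices

A **transport instance** has integral demands a, and sinks j with locations, integral capacities $u_j$ and prices $p_j\ge0$. The prices are ratios of integers bounded by $n^{O(1)}$. We seek loads $0\le x\le u$ with $\sum x=\sum a$ that minimize $\|a-x\|+p\cdot x$. Here and below, loads are viewed as vectors on the vertices.

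First-order methods solve the case of fixed loads [26, 24]. To choose the loads while keeping capacities exact, we run a subgradient method in the coordinates of a random tree.

**Lemma 3** *For $\epsilon\ge1/\mathrm{polylog}\,n$, a feasible transport instance of size M′ can be solved integrally within a factor 1+ε, with $\tilde O(M'^{1+\gamma})$ work and polylogarithmic depth.*

**Proof.** Let $x^*$ be optimal, with cost V. An integral solution costs either 0 or at least $n^{-O(1)}$. So additive errors $n^{-c}$, for a large constant c, are harmless, and we may replace V by $\max(V,n^{-c})$.

Sample a tree by (T2), with edge lengths $c_e$. Routing a−x in the tree puts a signed amount $q_e^+-q_e^-$ on edge e, where $q^\pm\ge0$. For a guess Λ, let $\mathcal P$ be the convex set of vectors
$$w=(p_jx_j,\ c_eq_e^+,\ c_eq_e^-)/\Lambda\in\mathbb R^\kappa$$
with x feasible and $\|w\|_1\le1$. For some α=O(log n), with constant probability, $x^*$ costs at most αV in the tree. If also Λ∈[2αV,4αV], its vector $w^*$ has $\|w^*\|_1\le1/2$. We try O(log n) trees and all relevant powers of two Λ, and keep the best result.

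A 1-Lipschitz function φ on the graph extends to a 1-Lipschitz function on the tree. Hence $\phi\cdot(a-x)+p\cdot x=\Lambda\,\nabla\cdot w$ for a vector ∇, depending only on φ, with $\|\nabla\|_\infty\le1$.

Put ζ=ε/α. In step $i=1,\dots,\lceil(1+\ln\kappa)/\zeta^2\rceil$, minimize
$$\zeta\sum_{i'<i}\nabla^{i'}\cdot w+\sum_k w_k\ln w_k\tag{2}$$
over $\mathcal P$ to additive error ζ²/2, obtaining loads $x^i$. Apply (T1) to $a-x^i$, and let its function φ define $\nabla^i$.

The entropy term is 1-strongly convex in $\ell_1$ and has range at most $1+\ln\kappa$. So the exact minimizers have average regret at most 2ζ against $w^*$ [25, Thm. 2.11]. By strong convexity, our points are within ζ of these minimizers. Since $\Lambda\nabla^i\cdot w^*\le V$ for all i, some iterate costs at most
$$(1+\epsilon)(V+3\zeta\Lambda)=(1+O(\epsilon))V.$$

It remains to minimize (2). Put ξ=ζ²/10. Interpolate $w\ln w$ linearly at 0 and at the powers of 1+ξ from just below ξ/κ up to 1. This uses $\tilde O(1)$ pieces and changes (2) by at most 2ξ on $\mathcal P$.

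Move the constraint $\|w\|_1\le1$ into the objective with a multiplier. The optimal multiplier is polynomially bounded, because $\|w^*\|_1\le1/2$. Unless multiplier 0 already gives a feasible point, bisect O(log n) times and mix the two bracketing minimizers so that the constraint is tight. This loses at most $n^{-c}$.

For a fixed multiplier, we have a flow problem on the tree with convex piecewise linear costs. Consider the optimal cost of a subtree as a function of the flow leaving it. We obtain it by merging the sorted slopes of the children and adding the cost of the parent edge. The number of pieces is near-linear in the size of the subtree. Each level thus needs only sorting and prefix sums, and a downward pass recovers the solution.

Finally, round the prefix sums of the best loads, and the flow, to multiples of $2^{-O(\log n)}$. Route the tiny discrepancy on a spanning tree. Join the sinks to one extra vertex by arcs of cost $p_j$, apply (T3), and rescale ε. □

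## 4 Capacitated Facility Location in MapReduce

Set
$$\eta=A^{-3},\qquad K=A^8,\qquad \epsilon=1/(K^3L^2),$$
where L=O(log n) is such that $2^L$ exceeds eight times the cost of every solution considered.

Multiply all lengths and opening costs by a power of two, so that every edge length and every nonzero $f_i/u_i$ is at least K. Then subdivide each edge at its midpoint and at distances 1, 2, 4, … from each end, up to the midpoint. In a walk from an original vertex, the step after a prefix of length y now has length at most max(y,1). This gives:

**(P)** For x≥2, every walk from an original vertex that is longer than x has a prefix of length in [x/2, x].

The current solution consists of integral loads $b_i$ and an integral flow J with net outflow a−b. Facility i is open if $b_i>0$. Write F for the opening cost, C for the cost of J, and Φ=F+C. Put $v_i=u_i-b_i$, and for open i put $\rho_i=f_i/b_i$. Another solution **saves** x if it costs at most Φ−x.

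Algorithm 1 uses three types of moves, modeled on the add, open and close operations of [23]. Their candidates and local steps are defined in Sections 4.2–4.4. The scale g represents the gain of one move, and ℓ its radius.

**Algorithm 1** CFL

```
Input: a feasible CFL instance
Output: open facilities and an assignment
1: solve transport with every facility as a sink of price 0
2: repeat O((log n)/ε) times
3:     re-solve transport for the current loads; keep the cheaper flow
       ▷ in parallel, for each type in {Add, Merge, Split}
         and all scales g, ℓ < 2^L
4:     W ← the candidates for (type, g, ℓ); skip if W is empty
5:     N ← Net(W, 2Aℓ)
6:     compute the local step of this type on N
7:     compute Pivot(N, 2g, ∅)
       ▷ over all branches
8:     keep the cheapest of the current and the computed solutions
9: return the solution, with the assignment from Lemma 1
```

Members of N are more than 2Aℓ apart, and each candidate is within $2A^2\ell$ of N. After line 3 we have $C-\|a-b\|\le\epsilon C$.

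### 4.1 Pivot

The pivot move of Mahdian and Pál [21] reroutes load through one point. Algorithm 2 uses all points of N at once to round a linear relaxation. It is also told to close a set Q of open facilities, each costing more than h.

**Algorithm 2** Pivot(N, h, Q)

```
Input: a net N, a cost threshold h, a set Q to close
Output: a new solution
1: compute Forest(N)
2: give each open i ∉ Q an old sink of capacity b_i, with price
       θ_i = max(ρ_i − 2dep(i), 0) if f_i ≤ h, and θ_i = 0 otherwise
3: give each i with f_i ≤ h and v_i > 0 a new sink of capacity v_i,
       with price π_i = f_i/v_i + 2dep(i)
4: solve transport for the demands a; let x_i be the load of
       new sink i, and y_i the unused capacity of old sink i
   ▷ in parallel in all trees
5: repack the total of x into the new sinks,
       greedily by increasing f_i/v_i + dep(i)
6: among the old sinks with θ_i > 0, repack the total of y,
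       greedily by decreasing ρ_i − dep(i)
7: route these changes along the tree
```

The **value** of a fractional solution of the instance in line 4 is its flow cost plus $\sum\pi_ix_i-\sum\theta_iy_i$. When Q is empty, the current solution has value C.

**Lemma 4** *If some fractional solution has value at most $C+f(Q)-\Gamma$, where Γ≥0, then Pivot saves $\Gamma-2h|N|-2\epsilon\Phi$.*

**Proof.** The transport objective equals the value plus the constant $\sum\theta_ib_i\le F$. So line 4 finds value at most $C+f(Q)-\Gamma+2\epsilon\Phi$.

Let x′ and y′ be the repacked amounts, and restrict sums involving y or y′ to sinks with $\theta_i>0$. Line 7 costs at most $\sum(x_i+x_i'+y_i+y_i')\,\mathrm{dep}(i)$. In each tree, each repacking leaves at most one partial amount. So the new opening cost is at most
$$F-f(Q)+\sum x_i'f_i/v_i-\sum y_i'\rho_i+2h|N|.$$
By the greedy choices, replacing x′, y′ by x, y cannot decrease
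$$\sum x_i'(f_i/v_i+\mathrm{dep}(i))-\sum y_i'(\rho_i-\mathrm{dep}(i)).$$
Hence the total cost is at most $F-f(Q)+2h|N|$ plus the value found. □

### 4.2 Add

Add and Merge each define numbers $\tau_i(\lambda)\ge0$. These estimate how many units facility i could attract at a gain of about λ per unit. For both types, put
$$\mathrm{score}(i,\ell)=\max\Big\{\sum_{\lambda\le\ell}\lambda x_\lambda:\ 0\le x_\lambda\le\tau_i(\lambda),\ \sum_\lambda x_\lambda\le v_i\Big\}.$$
Facility i is a **candidate** if $f_i\le2g/K$ and $\mathrm{score}(i,\ell)\ge\eta g/A^2$.

For Add, consider a region X of scale λ, with hub z and radius R. Let $E_X$ be the set of arcs of J with both ends in X at depth at least R/20. Let c(X) be the cost of J on $E_X$.

Form a transport instance on the subgraph induced by X. Each arc $e\in E_X$ contributes demand $J_e$ at its tail, and a sink of capacity $J_e$ and price 0 at its head. The hub has a sink of unlimited capacity and price R/20. Write the optimum as c(X)−Γ(X). We have Γ(X)≥0, since J restricted to $E_X$ is feasible.

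Subtracting the cost found by Lemma 3 from (1+ε)c(X) gives an estimate with
$$\Gamma(X)\le\hat\Gamma(X)\le\Gamma(X)+\epsilon\,c(X).$$
Let $\tau_i(\lambda)$ be the maximum of $\hat\Gamma(X)/\lambda$ over the regions of scale λ that contain i at depth at most R/100.

The **local step** adds N to the open facilities and re-solves transport with price 0.

**Lemma 5** *The local step of Add saves $g|N|/K-2\epsilon\Phi$.*

**Proof.** Fix i∈N and amounts $x_\lambda$ attaining its score. Let X attain $\tau_i(\lambda)$. Suppose the optimal solution on X sends q units to the hub. Forward them to i, at cost at most qR/100. The resulting flow costs at most $c(X)-\Gamma(X)-qR/25$.

If $q\le x_\lambda$, substitute this flow for J on $E_X$. Otherwise substitute only an $x_\lambda/q$ fraction of it for the same fraction of J. In either case the flow cost falls by at least
$$\lambda x_\lambda/25-\epsilon\,c(X).$$
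The net inflow rises by at most $x_\lambda$ at i, and rises nowhere else.

The ends of the arcs in $E_X$ are at distance between $R/40-R/100\ge\lambda/100$ and Aλ from i. So scales with ratio at least 128A use disjoint arcs. Split the scales into $\log_2(128A)\le A$ classes with this ratio, and use only the class that contributes most to the score. Different members of N also use disjoint arcs, as they are more than 2Aℓ apart.

All these substitutions can be made together, and their terms c(X) sum to at most C. By the dropping rule, the new transport optimum is at most
$$C-|N|\eta g/(25A^3)+\epsilon C\le C-3g|N|/K+\epsilon C.$$
Opening N costs at most 2g|N|/K, and the solver loses at most εC. □

### 4.3 Merge

For a region X of scale λ containing i, consider the open facilities s∈X with $b_s\le v_i$ and $\rho_s\ge2A\lambda$. Among these sets, one for each such region, let $I_i(\lambda)$ have the largest total load. Let $\tau_i(\lambda)$ be that load. Sorting each region by load computes all these numbers.

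The **local step** solves a knapsack problem for each i∈N. The items are $\bigcup_{\lambda\le\ell}I_i(\lambda)$, with sizes $b_s$ and profits $f_s$, and the capacity is $v_i$. Since each item fits, the better of the greedy prefix and the best single item gives half of the fractional optimum. The step closes the chosen items, opens N, and re-solves transport with price 0.

**Lemma 6** *The local step of Merge saves $g|N|/K-2\epsilon\Phi$.*

**Proof.** Let $x_\lambda$ attain the score of i. Let $y_s$ be the maximum of $x_\lambda/\tau_i(\lambda)$ over the scales λ≤ℓ with $s\in I_i(\lambda)$. Then $y_s\le1$ and $\sum b_sy_s\le v_i$. The scales at which s appears sum to at most $\rho_s/A$, so
$$\mathrm{score}(i,\ell)\le\sum_sy_sf_s/A.$$
The chosen items therefore have total opening cost at least $A\cdot\mathrm{score}(i,\ell)/2$.

Moving the load of an item $s\in I_i(\lambda)$ to i costs at most $b_sA\lambda\le f_s/2$. So i gains at least $\eta g/(4A)-f_i\ge g/K$. Its items lie within Aℓ of it, so different members of N have disjoint items. The solver loses at most εΦ. □

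### 4.4 Split

Call t **cheap** if $v_t>0$ and $f_t\le2g/K$. A **plan** for an open facility s distributes $b_s$ units among the cheap facilities. It sends at most $v_t$ units to t, at unit cost $d(s,t)+f_t/v_t$. Let val(s) be the least cost of a plan, or ∞ if there is none.

For each region of scale λ containing s, add up $v_t$ over its cheap facilities with $f_t/v_t\le\lambda$. Let U(s,λ) be the largest such sum, and put
$$\mathrm{est}(s)=\sum_\lambda\lambda\,(b_s-U(s,\lambda))^+.$$
The sum ranges over all scales, but U(s,λ) is constant after the first O(log n) of them.

Let Δ(p) be the part of $b_s$ that cannot be placed at unit cost at most p. Then $\mathrm{val}(s)=\int_0^\infty\Delta(p)\,dp$, and Lemma 2 gives $\Delta(2A\lambda)\le(b_s-U(s,\lambda))^+\le\Delta(\lambda)$. Hence
$$\mathrm{est}(s)\le2\,\mathrm{val}(s),\qquad \mathrm{val}(s)\le2A(b_s+\mathrm{est}(s)).\tag{3}$$

An open facility s is a **candidate** if $g\le f_s<2g$, $\ell\le\eta\rho_s<2\ell$ and $\mathrm{est}(s)\le8g/K$.

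The **local step** chooses a set Q⊆N and runs Pivot(N, 2g/K, Q). If |N|=1, it takes Q=N. Otherwise it runs Neighbors(N), and sorts the members with a common ν(s) by increasing $e_s$. The **mate** of the first is ν(s), and the mate of each later one is its predecessor. Every member is the mate of at most two others, and s is within $2e_s$ of its mate.

Flip a coin for each member. Put s in Q if it shows heads and its mate shows tails. Since E|Q|=|N|/4, one of O(log n) trials gives |Q|≥|N|/8, and we use that trial.

**Lemma 7** *The local step of Split saves $g|N|/K-2\epsilon\Phi$.*

**Proof.** We have $b_s\le f_s/K$. By (3), every s∈N has a plan of cost at most ω=20Ag/K. Let $d_s=d(s,N\setminus\{s\})>2A\ell$, with $d_s=\infty$ if |N|=1.

Call the part of the plan that travels less than $d_s/2$ **private**. Private parts of different members use disjoint facilities. The remaining amount $o_s$ satisfies
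$$o_s\le2\omega/d_s\le20g/(K\ell).$$
Every member s′ has $b_{s'}>\eta g/(2\ell)$, so $o_s\le b_{s'}/3$ for all s, s′∈N.

Keep J, and forward the load of each s∈Q as follows. The private part follows its plan. The remainder goes to the mate s′ and then along the private part of the plan of s′. That part is otherwise unused, since s′∉Q. It has room for at least $2b_{s'}/3$ units, which is enough for two remainders.

Since $\mathrm{dep}(t)\le2d(s,t)$ for all s∈N, following a plan at the prices of Pivot costs at most 5ω. By (1), reaching the mate costs at most $o_s\cdot4Ad_s\le8A\omega$. The value is thus at most
$$C+(8A+10)\omega|Q|\le C+f(Q)-g|Q|/2.$$
Lemma 4 gives a saving of $g|N|/16-4g|N|/K-2\epsilon\Phi$. □

### 4.5 Analysis

Lemmas 5–7 handle large nets. For small nets we need a good solution of the linear relaxation. Say that a branch (type, g, ℓ) has **gain** Γ if it has candidates and the instance of Pivot(N,2g,∅) has a fractional solution of value at most C−Γ.

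Fix an optimal solution with loads $b^*$, integral flow $J^*$ and cost $\mathrm{OPT}=F^*+C^*$. Take J together with the reverse of $J^*$, without cancellation. In the unsubdivided graph, decompose this flow into unit walks. Some are closed. Of the others, $(b_t^*-b_t)^+\le v_t$ start at facility t, and $(b_s-b_s^*)^+$ end at facility s. Their lengths |P| sum to $C+C^*$, and each nonzero length is at least K.

Let new(P) be the length of the steps of P that come from $J^*$. To **switch** a walk or subwalk P is to push one unit backwards along it. This lowers the flow cost by at least $|P|-2\,\mathrm{new}(P)$. The net inflow rises by one at its start and falls by one at its end. Different walks can be switched together.

We also need the **radius** of a nonempty list of numbers, each at least K, with sum w. It resembles the radii of Mettu and Plaxton [22]. Let ψ(x) be the sum of the numbers after truncating each at x. The radius is the least scale ℓ with ψ(ℓ)≥ηw. Since ψ is concave and ψ(x)≤xw/K,
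$$\ell\ge A^5,\qquad \psi(16A^2\ell)\le32A^2\psi(\ell/2)\le32w/A.\tag{4}$$

**Lemma 8** *If C≥20K·OPT and C>0, some Add branch has gain $C/(8L^2)$.*

**Proof.** Define the **defect** def(P) as |P| minus the distance between the ends of P. By the triangle inequality, no prefix has a larger defect. Switching all walks and restoring the loads along shortest paths shows that
$$\sum_P\mathrm{def}(P)\le2C^*+C-\|a-b\|\le2C^*+\epsilon C.$$
In particular, this bounds the total length of the closed walks.

Ignore the closed walks and the walks of length zero. For each facility t that starts a remaining walk, let $w_t$ be the total length of its walks, and put
$$\chi_t=f_t+\sum_{P\text{ from }t}(\mathrm{def}(P)+\mathrm{new}(P)).$$
Then $\sum w_t\ge C-C^*-\epsilon C$ and $\sum\chi_t\le3\,\mathrm{OPT}+\epsilon C\le C/(5K)$. So the facilities with $\chi_t\le w_t/K$ have total weight at least C/2.

Group them by the scale g with $g\le w_t<2g$, and by the radius ℓ of their list of walk lengths. Some group T has weight at least $C/(2L^2)$.

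*Every t∈T is a candidate.* We have $f_t\le\chi_t\le2g/K$. For a walk P from t, let λ(P) be the largest scale that is at most $\min(|P|/A,\ell)$. Let X be the home region of t at that scale, with hub z and radius R. Then $16\le R<|P|$.

By (P), choose a prefix of length in [R/16,R/8] and a prefix of length in [R/2,R]. The subwalk between their ends has length at least 3R/8 and lies in X. Suppose def(P)≤R/200. Then its vertices are at distance at least $R/16-2R/200\ge R/20$ from z, so its J-steps belong to $E_X$.

Switch this subwalk, and send the extra unit back to t and on to the hub sink. The objective of the instance on X falls by at least
$$3R/8-2\,\mathrm{new}(P)-R/8-R/200-R/20\ \ge\ \lambda(P)/6-2\,\mathrm{new}(P).$$
The dropping rule restores feasibility. If instead def(P)>R/200, we leave P alone, and in that case $40\,\mathrm{def}(P)>\lambda(P)/6$. Therefore
$$\lambda\,\tau_t(\lambda)\ \ge\ G_\lambda:=\sum_{P:\lambda(P)=\lambda}\big(\lambda/6-2\,\mathrm{new}(P)-40\,\mathrm{def}(P)\big).$$
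The amounts $x_\lambda=G_\lambda^+/\lambda$ sum to at most the number of walks from t, hence to at most $v_t$. Since $\lambda(P)\ge\min(|P|,\ell)/(2A)$,
$$\mathrm{score}(t,\ell)\ge\eta w_t/(12A)-40w_t/K\ge\eta g/A^2.$$

*The gain.* Each t∈T is now known to be within $2A^2\ell$ of N. Its new sink has price at most $f_t/v_t+8A^2\ell$. Switch all its walks longer than $8A^2\ell$, placing the extra units in that sink. By (4), the value falls by at least $w_t-32w_t/A-2\chi_t\ge w_t/4$. Summing over T proves the lemma. □

The forest and the heavy–light distinction in the next proof come from [23].

**Lemma 9** *If F≥20K(C+OPT) and F>0, some Merge or Split branch has gain $F/(16L^2)$.*

**Proof.** Let S be the set of open facilities s with $b_s^*=0$ and $f_s>0$. The walks ending in S give amounts $x_{st}\ge0$, supported on facilities t open in the optimum, with
$$\sum_tx_{st}=b_s,\qquad\sum_sx_{st}\le v_t,\qquad\sum_{s,t}x_{st}d(s,t)\le C+C^*.$$
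By cancelling cycles, assume that the support of x is a forest. Root each tree outside S, so that every s∈S has a parent p(s). Put
$$\chi_s=\sum_tx_{st}d(s,t)+\sum_{t\text{ child of }s}f_t.$$
Then $\sum\chi_s\le C+\mathrm{OPT}$. Discard each s with $\chi_s>f_s/K$, and classify the others.

- **Direct:** $Kf_{p(s)}\le f_s$.
- **Light:** not direct, and $x_{sp(s)}\le b_s/2$. For each parent t and scale g, consider the light children of t with $g\le f_s<2g$. Discard one with the largest $x_{st}$, and call it their **leader**. The leaders under t cost at most $4Kf_t$ in total.
- **Heavy:** the rest. Under a parent t, at most one heavy child has $b_s>v_t$, since such a child sends more than $v_t/2$. Discard it. Let $H_t$ be the set of other heavy children, and put $w_t=f(H_t)$. Discard $H_t$ if $w_t\le Kf_t$. These two steps discard cost at most $2Kf_t$.

The open facilities outside S and all discarded ones cost at most
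$$F^*+K(C+\mathrm{OPT})+6KF^*\le F/2.$$
Group the remaining direct and light facilities by the scales with $g\le f_s<2g$ and $\ell\le\eta\rho_s<2\ell$. Group the remaining sets $H_t$ by the scale with $g\le w_t<2g$, and by the radius ℓ of the list containing $b_s$ copies of $\rho_s$ for each $s\in H_t$. Some group has total opening cost at least $F/(4L^2)$. We show that its branch has a quarter of this as gain.

We use one common estimate. Suppose $f_s,f_t\le2g$, and one of s, t is a candidate. Then $\mathrm{dep}(s)+\mathrm{dep}(t)\le8A^2\ell+2d(s,t)$. Moving one unit from the old sink of s to the new sink of t therefore lowers the value by at least
$$\rho_s-16A^2\ell-5d(s,t)-f_t/v_t.\tag{5}$$

*A group of direct and light facilities.* For a direct member s, the amounts $x_{st}$ form a plan of cost at most $\chi_s+f_{p(s)}\le4g/K$.

Let s be a light member with parent t and leader s′. We have $x_{st}\le x_{s't}\le b_{s'}/2$, and s′ sends at least $b_{s'}/2$ to its children. So s can send its amount $x_{st}$ through t and s′ to the children of s′, and the rest to its own children. All these children are cheap. This plan costs at most $\chi_s+\chi_{s'}\le4g/K$.

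By (3), all members are Split candidates. Now move $x_{st}$ from each member s to each of its children t, and also to its parent if s is direct. These moves are jointly feasible, and each s moves at least $b_s/2$. Since $16A^2\ell\le16\rho_s/A$, (5) shows that s contributes at least
$$f_s(1-16/A)/2-5\chi_s-f_s/K\ge f_s/4.$$

*A group of sets $H_t$.* Heaviness gives
$$\sum_{s\in H_t}b_s\le2v_t,\qquad\sum_{s\in H_t}b_s\,d(s,t)\le2w_t/K.$$
Let λ(s) be the largest scale that is at most $\min(\rho_s/(2A),\ell)$. If d(s,t)≤λ(s), then s is counted in the home region of t at that scale. Let $x_\lambda$ be half the total load of those s with λ(s)=λ and d(s,t)≤λ. These amounts are feasible for the Merge score, and they give
$$\mathrm{score}(t,\ell)\ge\tfrac12\big(\eta w_t/(4A)-2w_t/K\big)\ge\eta g/A^2.$$
Also $f_t\le2g/K$, so t is a Merge candidate.

Move $b_s/2$ to t from each $s\in H_t$ with $\rho_s>16A^2\ell$. Note that $f_s\le w_t<2g$. By (4) and (5), the value falls by at least
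$$(w_t-32w_t/A)/2-5w_t/K-f_t\ge w_t/4.\qquad\square$$

**Theorem 10** *For every constant γ∈(0,1], CFL has a randomized $2^{O(1/\gamma)}$-approximation with polylogarithmic depth and $\tilde O(m+n^{1+\gamma})$ work. For every constant δ>0, it runs in polylogarithmically many MapReduce rounds with memory $n^\delta$ per server and $\tilde O(m+n^{1+\gamma})$ in total.*

**Proof.** Suppose that $\Phi>1000K^2\,\mathrm{OPT}$ after line 3. If C≥Φ/(50K), then Lemma 8 applies. Otherwise C+OPT≤Φ/(40K) and F≥Φ/2, so Lemma 9 applies. In both cases some branch has gain $\Gamma=\Phi/(400KL^2)$.

If $g|N|\le\Gamma/8$ in that branch, then Pivot saves Γ/2−2εΦ by Lemma 4. Otherwise its local step saves Γ/(8K)−2εΦ by Lemmas 5–7. Both amounts are at least εΦ. Costs are polynomially bounded integers and never increase. Hence the final cost is at most $1000K^2\,\mathrm{OPT}$, and the spanner loses a further factor O(1/γ).

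There are $O(\log^3n)$ iterations, each with $O(\log^2n)$ branches. By Lemma 2, the transport instances on regions have total size $\tilde O(M^{1+\gamma})$, so Lemma 3 solves them all fast. Every other operation is a subroutine from Sections 2 and 3, a sort, a prefix sum or a sum over subtrees. After subdivision, $M=\tilde O(n^{1+\gamma})$. Dividing γ by an absolute constant gives the stated bounds. □

## 5 Total-Distance r-Gather in MapReduce

Algorithm 3 is a parallel version of Svitkina's reduction [27]. It first gathers the points at sites that each hold at least 2r/3 of them. It then uses CFL to decide which sites to fill.

Let OPT now denote the r-gather optimum. It is zero exactly when every occupied vertex holds at least r points, and we handle that case directly. Otherwise we multiply all lengths by n, so that OPT≥n.

**Algorithm 3** Total-distance r-gather

```
Input: points on the vertices of a graph, a bound r
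Output: clusters of size at least r
 1: λ_p ← least scale at which p is in a region with ≥ 2r/3 points
 2: Z ← ∅
 3: for each scale λ in increasing order do
 4:     W ← points with λ_p = λ sharing no region of scale 4Aλ with Z
 5:     Z ← Z ∪ Net(W, 4Aλ)
 6: move each point to its root in Forest(Z); let n_z be the number
        of points at site z; if |Z| = 1, return this cluster
 7: run Neighbors(Z)
 8: solve CFL, where each site z has r clients, a free facility of
        capacity n_z, and a paid facility of capacity r and cost r·e_z
 9: Z₀ ← sites whose paid facility is open
10: solve transport with demand r at each site outside Z₀ and a sink
        of capacity n_z and price 0 at each site; reverse the
        assignment to bring r points to each site outside Z₀
11: call a site full if it now holds at least r points
12: find a maximal matching among pairs {z, ν(z)} of non-full sites
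13: move the pile of each unmatched non-full site z to ν(z)
14: in each matched pair, if the smaller pile has < r points,
        move it onto the larger
15: move each remaining pile of < r points to its root
        in Forest(full sites)
16: return the nonempty piles, centered at their sites
```

### 5.1 Analysis

**Theorem 11** *Algorithm 3 is a $2^{O(1/\gamma)}$-approximation for total-distance r-gather, within the resource bounds of Theorem 10. Its centers are input points.*

**Proof.** In this proof, O(·) hides factors $2^{O(1/\gamma)}$.

Suppose p lies in an optimal cluster with center c and mean distance μ. At least 2r/3 points are within 3μ of c, so $\lambda_p\le1+2(d(p,c)+3\mu)$. Thus $\sum_p\lambda_p\le9\,\mathrm{OPT}$. Each p is within $4A^2\lambda_p$ of a site, so line 6 costs O(OPT).

A site z is more than $4A\lambda_z$ from every other site. There are at least 2r/3 points within $A\lambda_z$ of z. Their roots are within $3A\lambda_z$ of z, so they all move to z. Hence $n_z\ge2r/3$.

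The moved points have an r-gather of cost C′=O(OPT) with centers at distinct sites. To get it, move each optimal center to its nearest site and merge clusters with equal centers.

This yields a solution of the instance in line 8. A center site uses the free facilities holding r of its cluster's points. Every other site z opens its paid facility. The points of such a site pay at least $(2r/3)\,d(z,Z\setminus\{z\})$ in C′. By (1), the CFL optimum is at most (1+3A)C′.

Theorem 10 now gives $\sum_{z\in Z_0}re_z=O(\mathrm{OPT})$. At each site of $Z_0$, subtract the load of the paid facility from the demand. The dropping rule then shows that line 10 is feasible and costs O(OPT).

Every non-full site lies in $Z_0$. By maximality, each destination in line 13 is full or matched. Each move in lines 13 and 14 costs at most $re_z$, for a distinct $z\in Z_0$.

Suppose a matched pair {z,ν(z)} is left with fewer than r points, located at y. The pair began with at least 4r/3 points. So more than r/3 of them went to full sites in line 10, and in particular a full site exists. Let Y be the total distance that they travelled. The distance from y to a full site is at most $e_z+3Y/r$, so line 15 costs at most $2re_z+6Y$ for this pair. These charges are disjoint for different pairs.

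Every final pile has at least r points, and the triangle inequality bounds the objective by the total movement. The loop has O(log n) iterations, and the matching is found by Luby's algorithm. So all steps are fast. □

**Corollary 12** *The following problems have constant-factor approximations in polylogarithmically many MapReduce rounds, with memory $n^\delta$ per server and no violated constraint.*

1. *Facility location with arbitrary opening costs, where each open facility must serve at least r of the input points. The total memory is $\tilde O(m+n^{1+\gamma})$.*
2. *Total-distance r-gather for n points of polynomial aspect ratio in $\mathbb R^D$, where $D\le n^{O(1)}$, with or without a bound k on the number of clusters. The total memory is $\tilde O(n^{1+\gamma}D)$.*

**Proof.** We use a standard nesting argument; see [6]. Suppose the points are assigned to a set of centers at cost $C_0$. Move them there and apply Theorem 11. The result is an r-gather that uses only these centers and has connection cost $O(C_0+\mathrm{OPT})$. For part 1, obtain the centers from Theorem 10 with all capacities equal to n.

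For part 2, use [16, Lemma 4.3] with its degree parameter set to n. For any R and constant c>1, it builds a graph whose edges have length O(cR), and in which points at distance at most R are at most two hops apart. This takes O(1) rounds and $n^{1+1/c^2+o(1)}D$ memory. The union over O(log n) values of R is a constant-stretch spanner, and we apply Theorem 11 to it. Restricting centers to input points loses a factor 2.

To respect a bound k, first compute a constant approximation for Euclidean k-median. This takes O(1) rounds within the stated memory [15]. Include its centers in the spanner, assign the points by Forest, and apply the nesting argument. □

## 6 Conclusion and Open Problems

Arbitrary hard capacities in facility location, and a common lower bound on cluster sizes, each admit a constant approximation in polylogarithmically many rounds. No server needs to hold all the centers. For k-median costs, this answers the two questions of [3] stated in the introduction.

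Our constants are very large, and we have not optimized the power of log n. It remains open whether a parallel algorithm can approach the sequential factors, and whether the factor $n^\gamma$ in the work can be made polylogarithmic. Our arguments add distances along paths, so they do not cover the k-means costs also raised in [3].
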